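# Few-Body Antisymmetry Gets Half of the Fermionic Signs Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of two-electron factors supplies antisymmetry at $O(N^2)$ cost. Pang, Yan and Lin observed that the sign of such a product obeys a four-point identity, so it can be forced to disagree with a ground state somewhere. We ask how often it must disagree, and show that the answer is asymptotically half of the time. For the free Fermi gas in dimension $d\ge2$, and for the exact ground states of neutral atoms, the best product of $k$-electron factors predicts the sign with probability $1/2+o(1)$, for every fixed $k$. With arbitrary complex factors, the best fidelity with the Fermi gas is $e^{-\Theta(N)}$. If the factors may also read globally pooled features, constant fidelity requires $\Omega(N)$ pooled bits, and $O(N\log N)$ bits suffice. No continuity or capacity assumption is placed on the factors.

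## 1 Introduction

Neural wavefunctions such as FermiNet (Pfau et al., 2020) obtain antisymmetry from a determinant, at $O(N^3)$ cost for $N$ electrons. Han et al. (2019) proposed a cheaper Ansatz, whose basic form is
$$\psi_{\rm Han}(x)=\phi_C(x)\prod_{i<j}a(x_i,x_j),$$
with $a$ antisymmetric and $\phi_C$ symmetric. In their implementation $\phi_C$ is positive, so the pair factors carry the sign. In one dimension this is enough, since the sign of the spinless ground state is $\prod_{i<j}\operatorname{sgn}(x_j-x_i)$.

Pang et al. (2022) found an obstruction. For three electrons, the products $A_{ijl}=a(x_i,x_j)a(x_i,x_l)a(x_j,x_l)$ satisfy
$$A_{123}A_{124}A_{134}A_{234}\ge0,\tag{1}$$
and a ground state need not. They therefore let the factors read multi-electron features, as in
$$\psi'_{\rm pair}(x)=\prod_{i<j}\big(\phi_B(x_j;\{x_{\setminus j}\})-\phi_B(x_i;\{x_{\setminus i}\})\big).$$
This costs $O(N^2)$ when the network width is fixed.

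Later work concerns what can be represented with unlimited resources. Richter-Powell et al. (2023) gave a nodal obstruction to exact representation by one continuous $\psi'_{\rm pair}$. Ye et al. (2024), Fu (2026), and Carleo and Rossi (2026) proved universality for pair products with sign-changing symmetric coefficients. Carleo and Rossi leave open how hard those coefficients become as $N$ grows.

Related lower bounds address different questions. Zweig and Bruna (2022) construct a target that needs exponentially many Slater determinants. Syed et al. (2026) bound the pooled dimension that Deep Sets and Janossy pooling need to approximate all continuous symmetric functions. For spin models, Schurov et al. (2025) study sign complexity numerically.

In this paper, we ask whether (1) affects a negligible set of configurations or a typical one, and how much multi-electron information is needed to overcome it. We prove:

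- Every few-body product is exponentially close to orthogonal to a regular Slater determinant, and to its entire excitation space up to rank $\delta N$. This persists with $cN$ pooled bits (Theorem 1).
- No few-body sign rule asymptotically beats a coin toss. No nonnegative amplitude, however expressive, then raises the fidelity above $1/2+o(1)$ (Theorem 2).
- Both theorems apply to interacting neutral atoms (Corollary 2).

Our starting point is that (1) is a box-norm identity. Amplifying such identities is an idea from multiparty communication complexity (Babai et al., 1992; Viola and Wigderson, 2008). We extend it to unbounded complex amplitudes, and find linearly many nearly independent copies of the obstruction inside a Fermi sea.

## 2 Preliminary

Fix $d\ge2$ and $k\ge2$. Spin, when present, is part of the coordinate $x_i$, and each ball below lies in one spin component. All functions are Borel. The fidelity of $\psi$ with a unit vector $\Phi$ is $|\langle\Phi,\psi\rangle|^2/\|\psi\|^2$, in $L^2$.

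**Ansatz.** A *$k$-body product* is a function
$$f(x)=\prod_{S\subset[N],\,|S|\le k}f_S(x_S)$$
with arbitrary complex factors. *Pooled features* $g=(g_1,\dots,g_W)$ are defined successively by
$$g_l(x)=\sum_{|S|\le k}h_{l,S}\big(x_S;g_1(x),\dots,g_{l-1}(x)\big),$$
with arbitrary integer-valued $h_{l,S}$. This models pooling in fixed-point arithmetic, at any depth.

A *$(k,B)$-network* is a function $\psi(x)=f^{g(x)}(x)$, where $g$ takes at most $2^B$ values and each $f^v$ is a $k$-body product. It is a *sign rule* if all its factors have modulus one. Both classes are preserved when some electron positions are fixed. Plain products have $B=0$.

**Targets.** Let $m$ be the least integer with $n:=\binom{m+d}{d}>k$. Let $\Psi$ be the normalized Slater determinant of orthonormal orbitals $\varphi=(\varphi_1,\dots,\varphi_N)$, regarded as a map into Euclidean $\mathbb C^N$.

For $A\ge1$, call $\Psi$ *$A$-regular* if, in some unit of length, there are $\lceil N/A\rceil$ disjoint unit balls, with centres $z_j$, such that:

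1. on each ball, $\varphi$ is $C^{m+1}$ and $|\partial^\alpha\varphi|\le A$ for $|\alpha|\le m+1$;
2. the vectors $\partial^\alpha\varphi(z_j)$, $|\alpha|\le m$, have Gram determinant at least $1/A$.

The *Fermi gas* is the spinless determinant of the $N$ lowest plane waves in a periodic cube. Choose units with Fermi momentum one. The inner products of the $\partial^\alpha\varphi$ are then Riemann sums for
$$(2\pi)^{-d}\int_{|p|\le1}\overline{(ip)^\alpha}\,(ip)^\beta\,dp.\tag{2}$$
This matrix is positive definite, so the Fermi gas is $A$-regular for all large $N$, with $A$ independent of $N$.

Let $P$ project onto the span of the orbitals, and let $\mathcal N=\sum_i(1-P)_i$ count excitations. Write $Q_\ell$ for the projection onto antisymmetric functions with $\mathcal N\le\ell$. For an antisymmetric unit vector $\Phi$, put $\eta(\Phi)=\langle\Phi,\mathcal N\Phi\rangle/N$.

Positive constants depend only on $d,k,A$, and $c,C$ may change between occurrences. We write $H$ for binary entropy in nats.

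We use two known results. For $y^0,y^1$ with $n$ components and $\omega\in\{0,1\}^n$, write $y^\omega=(y_1^{\omega_1},\dots,y_n^{\omega_n})$.

**Lemma 1** (Box norm; Babai et al., 1992; Viola and Wigderson, 2008). *Let $y$ have $n$ independent components, and let $y^0,y^1$ be independent copies of $y$. For bounded $F$, define*
$$\|F\|_\square^{2^n}=\mathbb E\prod_\omega\mathcal C^{|\omega|}F(y^\omega)\ge0,$$
*where $\mathcal C$ is complex conjugation. If $|u_i|\le1$ and $u_i$ does not depend on $y_i$, then $|\mathbb E[F\prod_iu_i]|\le\|F\|_\square$.*

This is $n$ applications of Cauchy–Schwarz. By its definition, the box norm is multiplicative under tensor products.

**Lemma 2** (Concentration; Pemantle and Peres, 2014, Theorem 3.1). *Consider a determinantal random subset of a finite set, whose kernel is an orthogonal projection of rank $N$. If $X$ is $1$-Lipschitz for Hamming distance, then $\Pr(|X-\mathbb EX|>u)\le2e^{-u^2/(8N)}$.*

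## 3 Lower Bounds for Few-Body Antisymmetry

### 3.1 Amplifying the Obstruction of Pang et al. (2022)

Let $\Omega$ be the open unit ball of $\mathbb R^d$. Define the real $n$-electron *cluster state*
$$\xi(y)=\text{const}\cdot\det\,[y_i^\alpha]_{i\le n,\ |\alpha|\le m},\qquad\|\xi\|_{L^2(\Omega^n)}=1.$$
For $d=k=2$, it is proportional to the oriented area of a triangle. It then violates (1) whenever one of the four points lies inside the triangle of the others. We need a version for all $k$ that also controls amplitudes. Put
$$\sigma(y^0,y^1)=\prod_\omega\operatorname{sgn}\xi(y^\omega),\qquad L(y^0,y^1)=\sum_\omega(-1)^{|\omega|}\log|\xi(y^\omega)|.$$

**Lemma 3** (Odd cube). *There is a point of $\Omega^n\times\Omega^n$ where $\sigma=-1$ and $\nabla L\ne0$.*

*Proof.* Let $\mathcal P_m$ be the polynomials of degree at most $m$. Put $p(z)=z^{(1)}-(z^{(2)})^m$ and $\Gamma=\{p=0\}\cap\Omega$. A member of $\mathcal P_m$ vanishing on $\Gamma$ is divisible by $p$, hence is a constant multiple of $p$. Thus $\mathcal P_m|_\Gamma$ has dimension $n-1$.

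The evaluation determinant of this space at $n-1$ points is a nonzero polynomial in their parameters. We can therefore choose $y_1,\dots,y_n\in\Gamma$ so that the values at any $n-1$ of them determine a member of $\mathcal P_m|_\Gamma$.

Replace $y_i$ by a variable $z$ in $\xi(y)$. The resulting polynomial is nonzero, since the other rows are independent. It vanishes at the other $n-1$ points, hence on $\Gamma$. So it equals $c_ip(z)$ with $c_i\ne0$. Consequently $\xi(y)=0$, and there are vectors $w_i$ with $w_i\cdot\nabla_i\xi(y)=1$.

The function
$$L_0(b)=\sum_{j=0}^n(-1)^j\binom nj\log|j-b|$$
tends to $-\infty$ as $b\downarrow0$. Choose $b_0\in(0,1/2)$ with $L_0(b_0)\ne L_0(1/2)$. For $b\in[b_0,1/2]$, set $y_i^{\omega_i}=y_i+\tau(\omega_i-b/n)w_i$. Uniformly in $b$,
$$\xi(y^\omega)=\tau(|\omega|-b)+O(\tau^2).$$
For small $\tau>0$, the vertex $\omega=0$ is negative and all others are positive, so $\sigma=-1$. Also $L\to L_0(b)$ as $\tau\to0$. Hence $L$ is nonconstant in $b$ for small $\tau$, and its gradient is nonzero somewhere on this path. ∎

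**Lemma 4** (Many clusters). *There is $\theta\in(0,1)$ such that the following hold for every $M$, with $\Xi=\xi^{\otimes M}$ on $\Omega^{nM}$.*

*(a) Every $(k,B)$-network $\psi\in L^2$ satisfies $|\langle\Xi,\psi\rangle|^2\le4\cdot2^B\theta^M\|\psi\|^2$.*

*(b) Every $(k,B)$ sign rule $s$ satisfies $\big|\int\Xi\,|\Xi|\,s\big|\le2^B\theta^M$.*

*(c) For such $s$ and every $0\le\phi\in L^2$, we have $|\langle\Xi,\phi s\rangle|^2\le(\tfrac12+C2^B\theta^M)\|\phi\|^2$.*

*Proof.* **One cluster.** Take small balls $U_i^0,U_i^1$ around the points supplied by Lemma 3, so that $|\xi|$ is bounded below on $\prod_i(U_i^0\cup U_i^1)$. Let $\nu$ be the uniform probability measure on this product.

For real $t$, put $\chi_t=\operatorname{sgn}(\xi)|\xi|^{-it}$. Let $U$ be a small neighbourhood of the odd cube on which $\sigma=-1$ and $\nabla L\ne0$. With respect to $\nu$,
$$1-\|\chi_t\|_\square^{2^n}=\mathbb E[1-\sigma\cos tL]\ge\mathbb E[\mathbf 1_U(1+\cos tL)].$$
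The law of $L$ on $U$ has a density. So the right side is positive and continuous in $t$, and it tends to $\Pr(U)>0$ as $|t|\to\infty$ by the Riemann–Lebesgue lemma. Therefore $\beta:=\sup_t\|\chi_t\|_\square<1$.

**Tensorization.** Write $\mu=\xi^2dy=\lambda\nu+(1-\lambda)\mu'$, where $0<\lambda<1$ and $\mu'$ is a probability measure. From now on, expectations are under $\mu^{\otimes M}$. Let $u$ be a $k$-body product whose factors are bounded by one.

Condition on the set $I$ of clusters drawn from $\nu$, and on the positions in the remaining clusters. Group the $i$-th electrons of all clusters in $I$ into one variable. This gives $n>k$ independent variables, and each factor of $u$ misses at least one. Lemma 1 bounds the conditional mean of $u\chi_t^{\otimes M}$ in modulus by $\beta^{|I|}$. Averaging over $I$ gives $\theta^M$, where $\theta=1-\lambda+\lambda\beta$.

Next, for each value $v$ of the pooled features,
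$$\mathbf 1_{g=v}=\int_{[0,1]^W}\exp\Big(2\pi i\sum_l\tau_l\Big[\sum_Sh_{l,S}(x_S;v_1,\dots,v_{l-1})-v_l\Big]\Big)d\tau.$$
This is an average of $k$-body products with unimodular factors. Hence
$$\big|\mathbb E[\mathbf 1_{g=v}\,u\,\chi_t^{\otimes M}]\big|\le\theta^M\qquad\text{for all }t.\tag{3}$$
Taking $t=0$ and summing over $v$ proves (b).

**Unbounded amplitudes.** Put $w=\mathbf 1_{g=v}f^v/\Xi$ and, unless it vanishes almost everywhere, scale it so that $\mathbb E|w|^2=1$. Write $\operatorname{sgn}w=w/|w|$, and interpret the following expressions as zero where $w=0$. For $T>0$, the Fourier transform of the Cauchy distribution gives
$$w_T:=T\operatorname{sgn}(w)\int_{\mathbb R}\frac{(|w|/T)^{it}}{\pi(1+t^2)}\,dt=\operatorname{sgn}(w)\min\{|w|,T^2/|w|\}.$$
Thus $|w-w_T|\le|w|^2/T$. The function $\operatorname{sgn}(w)|w|^{it}$ has the form of the integrand in (3), so $|\mathbb Ew|\le1/T+T\theta^M$. Choosing $T=\theta^{-M/2}$ yields
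$$|\langle\Xi,\mathbf 1_{g=v}\psi\rangle|\le2\theta^{M/2}\|\mathbf 1_{g=v}\psi\|.$$
Sum over $v$ and use Cauchy–Schwarz to obtain (a).

**Free amplitudes.** Multiply $s$ by a constant phase so that $\langle\Xi,\phi s\rangle\ge0$. Put $R=\operatorname{Re}(\operatorname{sgn}(\Xi)s)$. Cauchy–Schwarz gives
$$\langle\Xi,\phi s\rangle^2\le\|\phi\|^2\,\mathbb ER_+^2\le\tfrac12\|\phi\|^2\big(1+\mathbb E[R|R|]\big).$$
The $C^1$ function $\cos\vartheta\,|\cos\vartheta|$ has an absolutely convergent Fourier series with only odd frequencies. Therefore
$$R|R|=\sum_{j\ \rm odd}c_j\operatorname{sgn}(\Xi)s^j,\qquad\sum_j|c_j|\le C.$$
Each $s^j$ is a $(k,B)$ sign rule, so (b) implies (c). ∎

### 3.2 Finding Clusters in a Slater Determinant

Let $\Psi$ be $A$-regular. For $0<r\le1$, let $\Omega_j$ be the ball of radius $r$ about $z_j$, and let $\xi_j$ be the normalized, rescaled copy of $\xi$ on $\Omega_j^n$.

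Call a ball *full* if it holds exactly $n$ electrons. On the space of all $N$-electron functions, define
$$G_j=\sum_{|S|=n}|\xi_j\rangle\langle\xi_j|_S\otimes\prod_{i\notin S}\mathbf 1(x_i\notin\Omega_j),\qquad D_j=\mathbf 1(\Omega_j\text{ is full})-G_j.$$
These projections describe *good* and *bad* full balls. Put $G=\sum_jG_j$ and $D=\sum_jD_j$. We use two descriptions of them.

**Fibres.** Given a set $I$ of balls, fix which of them are full, the electron labels in each full ball, and the positions of all other electrons. The remaining variables range over a product of sets $\Omega_j^n$, which we call an *$I$-fibre*. For a full $j\in I$, the operator $G_j$ projects the $j$-th tensor factor onto $\xi_j$. In particular, all the $G_j$ and $D_j$ commute. Squared norms are obtained by integrating over fibres.

**Occupation numbers.** Choose an orthonormal one-electron basis, each of whose modes is supported in one ball or outside all of them. In each ball, let the first $n$ modes come from Gram–Schmidt on the monomials centred at $z_j$, ordered by degree. Their determinant is $\pm\xi_j$. Complete the basis so that the orbitals lie in the span of finitely many modes.

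On antisymmetric functions, $G_j$ is the indicator that the occupied modes in $\Omega_j$ are exactly the first $n$. So $G$ and $D$ are $1$-Lipschitz functions of the occupied set. Under $\Psi$, this set is determinantal with kernel $P$.

The next expansion is of the kind used for flat limits of determinantal processes (Barthelmé et al., 2023). Put $\kappa=dn+2\sum_{|\alpha|\le m}|\alpha|$.

**Lemma 5** (Small balls). *For sufficiently small $r$, we have $\langle G_j\rangle_\Psi\ge cr^\kappa$ and $\langle D_j\rangle_\Psi\le Cr^{\kappa+2}$.*

*Proof.* Let $q_1,q_2,\dots$ be the modes in $\Omega_j$, and put $u_l=\int\overline{q_l}\,\varphi\in\mathbb C^N$. The probability that all modes in a set $T$ are occupied is the Gram determinant of $(u_l)_{l\in T}$.

For $l\le n$, the polynomial $q_l$, of degree $d_l$, is orthogonal to all lower degrees. Taylor's theorem gives
$$u_l=r^{d/2+d_l}\Big(\sum_{|\alpha|=d_l}t_{l\alpha}\,\partial^\alpha\varphi(z_j)+O(r)\Big),\qquad\sum_{l>n}|u_l|^2\le Cr^{d+2m+2}.$$
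The fixed matrix $(t_{l\alpha})$ is block diagonal with invertible triangular blocks. By regularity, the first $n$ modes are all occupied with probability at least $cr^\kappa$.

By Hadamard's inequality, the probability that some other $n$-set of modes in $\Omega_j$ is occupied is at most
$$\sum_{T\subsetneq[n]}\ \prod_{l\in T}|u_l|^2\Big(\sum_{l>n}|u_l|^2\Big)^{n-|T|}\le Cr^{\kappa+2}.$$
This bounds $\langle D_j\rangle_\Psi$. Subtracting it from the preceding probability bounds $\langle G_j\rangle_\Psi$ from below. ∎

**Lemma 6** (Stability under excitations). *There are constants $a,a',c_1,r_0>0$ such that, for $r\le r_0$ and $t=r^{\kappa+2}$, the projection*
$$\Pi_r=\mathbf 1\big(G\ge ar^\kappa N,\ D\le a'r^{\kappa+2}N\big)$$
*satisfies $\|(1-\Pi_r)Q_{c_1t^3N}\|^2\le4e^{-t^2N/64}$.*

*Proof.* Let $X$ be $G$ or $D$, centred by its mean in $\Psi$. Lemma 2 gives
$$\|\mathbf 1(|X|>tN/2)\Psi\|^2\le2e^{-t^2N/32}.$$
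Put $\ell=c_1t^3N$, with $c_1\le1/4$. A unit vector in the range of $Q_\ell$ has an expansion
$$\Phi=\sum_{I\subset[N],\,|I|\le\ell}\mathsf a^*(\zeta_I)\,\mathsf a_I\Psi,\qquad\sum_I\|\zeta_I\|^2=1.$$
Here $\mathsf a_I$ removes the orbitals in $I$, and $\mathsf a^*(\zeta_I)$ creates an $|I|$-electron state $\zeta_I$ built from the range of $1-P$.

On $N$-electron states, $\mathsf a^*(\zeta_I)\mathsf a_I$ has norm at most $\binom N{|I|}^{1/2}\|\zeta_I\|$. In our mode basis, it connects only occupied sets at Hamming distance at most $2|I|\le tN/2$. So only the part of $\Psi$ with $|X|>tN/2$ contributes to the part of $\Phi$ with $|X|>tN$. Cauchy–Schwarz yields
$$\|\mathbf 1(|X|>tN)\Phi\|^2\le2e^{-t^2N/32}\sum_{i\le\ell}\binom Ni^2\le2e^{-t^2N/32+2H(c_1t^3)N}.$$
Since $H(p)\le Cp^{2/3}$, this is at most $2e^{-t^2N/64}$ for small $c_1$. Combine the bounds for $G$ and $D$ with Lemma 5. ∎

### 3.3 Overlaps and Signs

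**Theorem 1** (Exponential orthogonality). *There are $c,C,\delta>0$ such that, for every $A$-regular $\Psi$ and every $(k,B)$-network $\psi\in L^2$,*
$$|\langle\Psi,\psi\rangle|^2\le\|Q_{\delta N}\psi\|^2\le C\,2^Be^{-cN}\|\psi\|^2.$$

*Proof.* Choose $\epsilon\in(0,1/2)$ with $e^{H(\epsilon)}\theta^{1-\epsilon}\le\theta^{1/2}$. Fix $r\le r_0$ with $a'r^2\le\epsilon a$, and put $\delta=c_1t^3$.

Consider a fibre for the set of all balls, with $M$ full balls. On it, $\Pi_r$ vanishes unless $M\ge ar^\kappa N$. Otherwise it is a sum of mutually orthogonal projections, indexed by sets of at most $\epsilon M$ bad balls. There are at most $e^{H(\epsilon)M}$ such sets.

Each of these projections is dominated by the projection onto $\bigotimes_j\xi_j$ over its good balls, of which there are at least $(1-\epsilon)M$. Fix all other variables, apply Lemma 4(a), and integrate. This gives
$$\|\Pi_r\psi\|^2\le4\cdot2^B\theta^{ar^\kappa N/2}\|\psi\|^2.$$
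Finally,
$$\|Q_{\delta N}\psi\|\le\|\Pi_r\psi\|+\|Q_{\delta N}(1-\Pi_r)\|\,\|\psi\|,$$
and Lemma 6 bounds the last term. ∎

**Theorem 2** (Coin toss). *Let $\Psi$ be $A$-regular, let $\Phi$ be an antisymmetric unit vector, and let $s$ be a $(k,B)$ sign rule. Put*
$$\varepsilon=C(B+1)\big(\eta(\Phi)+1/N\big)^\gamma,\qquad\gamma=\frac1{6\kappa+14}.$$
*Then*
$$\Big|\int\overline\Phi\,|\Phi|\,s\Big|\le\varepsilon,\qquad|\langle\Phi,\phi s\rangle|^2\le\big(\tfrac12+\varepsilon\big)\|\phi\|^2\quad\text{for all }0\le\phi\in L^2.$$
*In particular, if $\Phi$ and $s$ are real,*
$$\Big|\Pr_{x\sim\Phi^2}\big[s(x)=\operatorname{sgn}\Phi(x)\big]-\tfrac12\Big|\le\varepsilon/2.$$

*Proof.* Put $r=(\eta+1/N)^{2\gamma}$ and $t=r^{\kappa+2}$, so that $\eta+1/N=rt^3$. We may assume $r\le r_0$, since otherwise the claim is trivial for large $C$.

Markov's inequality gives $\|(1-Q_{c_1t^3N})\Phi\|^2\le r/c_1$. Also $t^2N\ge1/r$. Lemma 6 therefore implies $\|(1-\Pi_r)\Phi\|^2\le Cr$.

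We now discard most balls, so that probably no bad one remains. Keep each ball independently with probability $1/(r^{\kappa+1}N)\le1$. Fix any joint outcome of the $G_j,D_j$ allowed by $\Pi_r$. A bad ball is kept with probability at most $a'r$. The number of good balls kept is binomial with mean at least $a/r$. By Chebyshev's inequality, it is below $a/(2r)$ with probability at most $4r/a$.

Averaging over outcomes in the state $\Phi$, we find a deterministic set $I$ of balls for which
$$\Pi'=\mathbf 1\Big(\sum_{j\in I}D_j=0,\ \sum_{j\in I}G_j\ge\frac a{2r}\Big)\quad\text{satisfies}\quad\|(1-\Pi')\Phi\|\le C\sqrt r.$$
On each $I$-fibre, $\Pi'$ is either zero or the projection onto a rescaled copy of $\Xi$ with $M\ge a/(2r)$. Put $\Phi'=\Pi'\Phi$. Integrating Lemma 4(b) and (c) over fibres gives
$$\Big|\int\overline{\Phi'}\,|\Phi'|\,s\Big|\le2^B\theta^{a/(2r)},\qquad\|\Pi'(\phi s)\|^2\le\big(\tfrac12+C2^B\theta^{a/(2r)}\big)\|\phi\|^2.$$
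Passing from $\Phi'$ to $\Phi$ costs $C\sqrt r$ in both claimed inequalities. For the first, use $\big|\bar z|z|-\bar w|w|\big|\le(|z|+|w|)|z-w|$.

If $B\le c/r$ for a small constant $c$, then $2^B\theta^{a/(2r)}\le Cr$, which finishes the proof. Otherwise $(B+1)\sqrt r\ge c$, and the claim is again trivial. ∎

For the Fermi gas, take $\Phi=\Psi$, so that $\eta=0$. Then $\psi_{\rm Han}$ with any $\phi_C\ge0$ has fidelity at most $1/2+CN^{-\gamma}$, even with complex pair factors. The constant $1/2$ is optimal for real $\Phi$. Indeed, for any real antisymmetric sign rule $s$, one of the symmetric amplitudes $(s\Phi)_+$ and $(-s\Phi)_+$ attains at least $1/2$.

**Extension to ensembles.** For a nonzero finite sum $\psi=\sum_l\psi_l$ of $(k,B)$-networks in $L^2$, put
$$\Lambda=\sum_l\|\psi_l\|\,/\,\|\psi\|.$$
This is exponentially large only if there are exponentially many terms or exponentially large cancellations.

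**Corollary 1** (Ensembles). *Every such sum satisfies $\|Q_{\delta N}\psi\|^2\le C\Lambda^22^Be^{-cN}\|\psi\|^2$. Moreover, there is $c'>0$ such that, for the Fermi gas with $N$ large, every antisymmetric such sum with $B+\log\Lambda\le c'N$ has kinetic energy at least $1+c'$ times the ground-state energy.*

*Proof.* The first claim is Theorem 1 with the triangle inequality. For small $c'$, it places at least half of the weight of $\psi$ on plane-wave determinants with more than $\delta N$ excitations.

The excess energy of such a determinant is the sum of $\big||p|^2-1\big|$ over its particles and holes. For a small fixed $\tau$ and large $N$, at most $\delta N/2$ momenta satisfy $\big||p|^2-1\big|\le\tau$. So the excess is at least $\tau\delta N/2$, while the ground-state energy is at most $N$. ∎

**Proposition 1** (Sharpness). *For the Fermi gas, some antisymmetric two-body product has fidelity at least $e^{-CN}$. Some $(2,O(N\log N))$-network of the form $\psi_{\rm Han}$, with complex $\phi_C$, has fidelity at least $0.99$.*

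*Proof.* Divide the box into numbered cubes of side $h$. Let $\iota(z)$ be the number of the cube containing $z$, and let $P_h$ average over cubes. For $u$ in the orbital span, Poincaré's inequality gives $\|(1-P_h)u\|\le(h/\pi)\|u\|$. Hence
$$\|P_h^{\otimes N}\Psi\|^2=\det[\langle\varphi_i,P_h\varphi_j\rangle]\ge(1-h^2/\pi^2)^N.$$
The function $P_h^{\otimes N}\Psi$ is the projection of $\Psi$ onto the span of the mutually orthogonal products
$$\prod_{i<j}\mathbf 1_T(\iota(x_i))\,\mathbf 1_T(\iota(x_j))\operatorname{sgn}\big(\iota(x_j)-\iota(x_i)\big),\qquad|T|=N.$$
For $h\in[1/2,1]$ there are at most $e^{CN}$ of these, which proves the first claim.

For the second, take $h\sqrt N\in[1/20,1/10]$ and pool the occupation numbers of the cubes. They take $2^{O(N\log N)}$ values, and $P_h^{\otimes N}\Psi$ is a function of them times $\prod_{i<j}\operatorname{sgn}(\iota(x_j)-\iota(x_i))$. ∎

Both hypotheses on the target matter. For $d=1$ and odd $N$, the Fermi gas on a circle of length $2\pi$ is proportional to $\prod_{i<j}\sin((x_j-x_i)/2)$. For $d=2$, the filled lowest Landau level is a two-body product, and it fails the Gram condition.

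**Computational complexity of $\psi'_{\rm pair}$.** Suppose $\phi_B$ is computed by FermiNet's one-electron stream alone, so that electrons communicate through means over all electrons. Let $W$ activations be pooled in total, each stored with $b$ fixed-point bits. Then $\psi'_{\rm pair}$ is a $(2,B)$-network with $B\le W(b+\log_2N)$. The same holds for the $2\times2$ determinant variant $\psi''_{\rm pair}$ of Pang et al., and for pair products with Deep Sets coefficients.

By Corollary 1, constant fidelity with the Fermi gas, with subexponential $\Lambda$, requires
$$W\ge\frac{cN}{b+\log N}.$$
So does a sufficiently small relative energy error. With $b=O(\log N)$ and a fixed number (at least two) of dense layers of equal width, the usual forward pass then costs $\Omega(N^3/\log^2N)$. A determinant represents this target exactly without any pooling.

### 3.4 Neutral Atoms

Consider $N$ spin-$\frac12$ electrons and a nucleus of charge $N$ in $\mathbb R^3$. After rescaling lengths and energies, the Hamiltonian is
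$$\sum_i\big(-\hbar^2\Delta_i-|x_i|^{-1}\big)+\frac1N\sum_{i<j}|x_i-x_j|^{-1},\qquad\hbar=N^{-1/3}.$$
Let $E_N<0$ be its ground-state energy. Write $\rho_\Phi$ for the density of an antisymmetric unit vector $\Phi$, and $\mathcal D(\rho)=\frac12\iint\rho(x)\rho(y)/|x-y|$. We use three classical facts.

- (Lieb and Simon, 1977.) The Thomas–Fermi density $\rho$ has integral one. Its potential $V=|x|^{-1}-\rho*|x|^{-1}$ is positive, continuous off the origin, and in $L^{5/2}$. Moreover $\rho=V^{3/2}/(3\pi^2)$, and $E_N/N\to-w\int V^{5/2}-\mathcal D(\rho)$ with $w=2/(15\pi^2)$.
- (Lieb and Thirring, 1975.) $\int\rho_\Phi^{5/3}\le C\langle-\sum_i\Delta_i\rangle_\Phi$.
- (Lieb and Oxford, 1981.) $\langle\sum_{i<j}|x_i-x_j|^{-1}\rangle_\Phi\ge\mathcal D(\rho_\Phi)-1.68\int\rho_\Phi^{4/3}$.

The next lemma follows from the Neumann bracketing method of Lieb and Simon.

**Lemma 7** (Regular reference). *Suppose antisymmetric unit vectors $\Phi_N$ have energy $E_N+o(N)$ along a sequence $N\to\infty$. Then there are a fixed $A$ and, for large $N$, $A$-regular determinants $\Psi_N$ relative to which $\eta(\Phi_N)\to0$.*

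*Proof.* The lowest $N$ eigenvalues of the hydrogenic operator $-\frac12\hbar^2\Delta-|x|^{-1}$ sum to at least $-CN$. So $\Phi=\Phi_N$ has kinetic energy $O(N)$. Hence $\|\rho_\Phi\|_{5/3}\le CN$ and $\int\rho_\Phi^{4/3}\le CN^{4/3}$. The Lieb–Oxford inequality and $\mathcal D(\rho_\Phi-N\rho)\ge0$ now give
$$\Big\langle\sum_i\big(-\hbar^2\Delta_i-V(x_i)\big)\Big\rangle_\Phi\le-wN\int V^{5/2}+o(N).\tag{4}$$

Fix a small $\epsilon>0$. Choose a step function $0\le U\le V$, on finitely many disjoint cubes, with $\|V-U\|_{5/2}\le\epsilon$. Let $\lambda_l$ be the negative Neumann eigenvalues of $-\hbar^2\Delta-U$ on these cubes, including spin. Let $n_l\in[0,1]$ be the occupations of their eigenfunctions in $\Phi$.

Lattice-point counting gives $\sum_l\lambda_l=-wN\int U^{5/2}+o(N)$. By Hölder's inequality and Neumann bracketing, the left side of (4) is at least $\sum_l\lambda_ln_l-C\epsilon N$. Therefore
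$$\sum_l|\lambda_l|(1-n_l)\le C\epsilon N+o(N).$$

Keep the modes with $\lambda_l\le-\sqrt\epsilon$. Their total vacancy $\sum(1-n_l)$ is at most $C\sqrt\epsilon N+o(N)$. Their number is $(f_\epsilon+o(1))N$, where
$$f_\epsilon=\frac1{3\pi^2}\int(U-\sqrt\epsilon)_+^{3/2}<1,$$
and $f_\epsilon\to1$ as $\epsilon\to0$ by dominated convergence. Complete them to $N$ orthonormal orbitals using functions supported outside the cubes. The resulting determinant gives
$$\eta(\Phi)\le1-f_\epsilon+C\sqrt\epsilon+o(1).$$

It remains to check regularity. Since $\{2\le V\le3\}$ has positive measure, the cubes with $1\le U-\sqrt\epsilon\le4$ have total volume bounded below independently of small $\epsilon$. Use $\hbar$ as the unit of length. The concentric half-size cubes then contain $cN$ disjoint unit balls.

By reflection, each Neumann projection kernel is a periodic Fermi kernel plus seven reflected terms. On the diagonal in the half-size cube, summation by parts shows that the reflected terms and their derivatives are $O_\epsilon(\hbar)$. The Gram entries thus converge uniformly to (2), with the radius $1$ replaced by a number in $[1,2]$.

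Hence the determinant is $A$-regular for $N\ge N_0(\epsilon)$, with $A$ independent of $\epsilon$. Let $\epsilon\to0$ sufficiently slowly with $N$. ∎

**Corollary 2** (Atoms). *(a) Let $\Phi_N$ be real normalized ground states of neutral atoms, and fix $k$ and $B$. Uniformly over real $(k,B)$ sign rules,*
$$\Pr_{x\sim\Phi_N^2}\big[s(x)=\operatorname{sgn}\Phi_N(x)\big]\longrightarrow\tfrac12.$$
*The best fidelity of $\psi_{\rm Han}$ with $\phi_C\ge0$ also tends to $1/2$.*

*(b) For each $k$ there is $c'>0$ such that, for large $N$, every antisymmetric sum of $(k,B)$-networks with $B+\log\Lambda\le c'N$ has energy at least $E_N+c'|E_N|$.*

*Proof.* Part (a) follows from Lemma 7, Theorem 2 and the remark after it.

If (b) failed, there would be normalized sums $\psi_N$, along a sequence $N\to\infty$, with energy $E_N+o(N)$ and $B+\log\Lambda=o(N)$. Lemma 7 and Markov's inequality would give $\|Q_{\delta N}\psi_N\|\to1$. This contradicts Corollary 1. ∎

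## 4 Conclusion

The four-point obstruction of Pang et al. affects typical configurations. In the Fermi gas with $d\ge2$ and in heavy atoms, every sign rule of fixed body order is wrong asymptotically half of the time. For the Fermi gas, global pooling can restore high fidelity, and the number of bits needed is $N$ up to a logarithmic factor.

Three limitations remain. First, the network class does not include features pooled separately for each electron, as in attention or FermiNet's two-electron stream, although Theorem 2 allows them in a nonnegative amplitude. Second, the constants are not optimized and give no useful bound for first-row atoms. Third, our bound on the sign advantage in the Fermi gas is polynomial in $1/N$, and we have not determined its true rate.
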